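\documentclass[11pt]{article}

\usepackage[margin=2.54cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\clk}{\mathrm{clk}}

\begin{document}

\title{Sequential Auctions of Identical Items with Private Budgets:\\
A Competitive Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
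\maketitle

\begin{abstract}
We study sequential first-price auctions of $k$ identical items among any fixed number $n\ge2$ of bidders, each of whom wants as many items as her budget can buy. For two bidders with public budgets, Huang, Devanur and Malec found that one bidder buys her whole share before the other starts buying. They asked what happens with more bidders and with incomplete information.

We show that private budgets eliminate such behavior. Suppose the budgets are drawn independently from arbitrary densities on a bounded interval away from zero. Then, as $k$ grows, \emph{every} Bayes--Nash equilibrium, exact or with a slack of $\eps=o(k)$ items, approaches the competitive outcome. Each bidder spends at a constant rate and wins at a constant rate proportional to her budget, and in every fixed fraction of the auction her average price is the market-clearing price.

Little privacy is needed. If each budget is uniform on an interval, it suffices that the length of the interval buys far more than $\eps+\log k$ items at the market price. Once $\eps$ exceeds a constant times $\log k$ this threshold has the right order, since below it there are $\eps$-equilibria with vanishing revenue. The proof uses a strategy that secures a bidder's proportional share up to $O(\log k)$ items with no knowledge of the other budgets. This improves the known $O(\sqrt k)$ bound and shows that equilibria with slack $O(\log k)$ always exist.
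\end{abstract}

\section{Introduction}
\label{sec:intro}

When a long sequence of auctions is held among bidders with budgets, each bidder has a reason to manipulate the others. Whatever a rival pays today she cannot bid tomorrow. So it may pay to push up the early prices, let the rivals win, and buy cheaply at the end. Bidding that is meant to drain competitors has been reported in ad auctions \citep{ZL07}. Much of the theory of these markets nevertheless describes bidders who \emph{pace}, spreading their budgets evenly over time at stable prices. The usual justification is that each bidder is too small to affect the others. This paper asks which description is right when there are only a few bidders and every one of them is large.

\citet{HDM12} isolated this question in a basic model. Identical items are sold one at a time by first-price auctions, and each agent's primary goal is to win as many as possible within her budget. They solved the model for two agents with complete information. The allocation is roughly proportional to the budgets, the prices weakly decline, and the auction has two phases, with one agent buying in each. The two-phase order is as far from pacing as an outcome can be. They identified the extension to any number of agents as the main open problem, and also asked about incomplete information and about smaller valuations.

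We consider the same auction with $k$ items, any fixed number $n\ge 2$ of agents, and private budgets $B_1,\dots,B_n$. The budgets lie in a bounded interval away from zero, have densities, and are independent. More generally, it is enough that they are independent given private signals, which may be correlated in any way. Let $B=\sum_iB_i$. The market clears at the price $B/k$, at which agent $i$ can afford a fraction $B_i/B$ of the items. Our main theorem says that as $k\to\infty$, the following hold in all equilibria, including all profiles in which no agent can gain more than $o(k)$ items by deviating.

\begin{itemize}
\item The fraction of the items won by agent $i$ converges in probability to $B_i/B$.
\item In every fixed fraction of the auction, every agent pays an average price of $(1+o(1))B/k$.
\item The wins are interleaved. Every agent spends and wins at a constant rate from start to finish.
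\end{itemize}

No refinement is used, and the strategies may depend on the history in any way. We comment on the three properties and then on the assumptions.

\paragraph{Number of Items Won}
An agent who knows $B$ can secure nearly her share by bidding slightly above $B/k$. We give a deterministic strategy that loses only $O(\log k)$ items without knowing $B$, or even $n$ (Theorem~\ref{thm:safe}). This fixes the \emph{expected} number of items that each agent wins in equilibrium. The main theorem (Theorem~\ref{thm:main}) goes further and fixes the realized allocation.

\paragraph{Prices}
The guarantee on the number of items says nothing by itself about prices. If the budgets are public, the agents can take turns buying at negligible prices, and this is an equilibrium up to $O(\log k)$ items (Proposition~\ref{prop:collude}). With private budgets no such arrangement survives. The seller collects almost the entire sum $B$, although nobody knows $B$ at the start. Any decline or rise of the prices vanishes when they are averaged over fixed fractions of the auction.

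\paragraph{The Order of Sale}
No agent can be made to spend ahead of the others. The two-phase order therefore depends on the budgets being known almost exactly. Suppose that each budget is uniform on an interval of length $\sigma$, so that the uncertainty about it is worth $\Theta(k\sigma)$ items. If $k\sigma$ is a small constant, exact equilibria in which the agents buy one after another can exist (Proposition~\ref{prop:blocks}). If $k\sigma/\log k\to\infty$, they cannot.

\paragraph{Scope}
The agents may also value leftover money, and their values for an item may be private. For a fixed distribution of budgets we only need the values to be much larger than the market price, which is $\Theta(1/k)$. This includes values comparable to the budgets. We do not treat values of the same order as the market price, and we do not determine the prices of individual rounds. We prove that equilibria with slack $O(\log k)$ exist. Exact equilibria are covered whenever they exist, but we do not prove that they always do.

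\subsection{Related Work}

Sequential auctions of two items with budgets were studied by \citet{PS88} and \citet{BK01}, and under incomplete information by \citet{Pit09}. \citet{HDM12} handle any number of items with two fully informed agents. Without budgets, and with complete information, prices decline when there are two buyers \citep{GS01} but need not decline when there are three \citep{NPV19}. In simultaneous ascending auctions, \citet{BL03} find that private budgets can weaken competition, which is the opposite of the effect found here.

The closest work is by \citet{FKKMT26}, who consider the same item-maximizing agents. They give a simple pacing algorithm that secures the proportional share up to $O(\sqrt k)$ items against arbitrary rivals. They also show that when all agents run it, the profile is an $O(\sqrt k)$-equilibrium in which the bids converge and the wins are evenly spread. Thus they exhibit one competitive approximate equilibrium. We prove that with private budgets there are asymptotically no other outcomes. Their guarantee could replace our Theorem~\ref{thm:safe} for a fixed distribution of budgets. The logarithmic bound is what lets us lower the required uncertainty to nearly $\log k$ items.

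With richer valuations, pacing has been justified through mean-field and large-market approximations \citep{BBW15,BG19} and analyzed as a static equilibrium notion \citep{CKPS18}. Our valuations are simpler, but the number of agents is fixed and the conclusion concerns all equilibria. \citet{AJZ23} study private budgets in two-player bidding games of infinite duration. They show that with a mean-payoff objective the value in pure strategies need not exist. Our result is also similar in spirit to that of \citet{Ost12}, who shows that a few strategic traders aggregate their information in every equilibrium of certain dynamic securities markets.

\subsection{Techniques and Difficulties}
\label{sec:difficulties}

Backward induction is of little use here. The state includes every agent's beliefs about the others, and a slack of $o(k)$ items leaves the behavior in any single round unconstrained. We use only deviations that last for the whole auction. An agent plays as if her budget were slightly different, and at a time of her choice she switches to the strategy of Theorem~\ref{thm:safe}. Because the game is constant-sum, switching costs her almost nothing. An envelope argument \citep[cf.][]{MS02} then shows that her expected marginal value of money is approximately a martingale.

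The main difficulty is that these conditions hold only in expectation, and each agent takes the expectation under her own beliefs. They appear to leave room for agents who hide their budgets and trade at the wrong prices for a long time. We combine the $n$ conditions by weighting each one with the publicly predicted change in that agent's budget per remaining round. The result is a sum of squares plus an error term. The sum of squares expresses the diagonal strict concavity \citep{Ros65} of the proportional-share game, whose concavity properties are well known \citep[see, e.g.,][]{EMN09}. The error is large only when the public is learning quickly. The total amount of learning is bounded by the martingale variation argument of \citet{AM95}.

Two further obstacles need care. A single very high bid could certify an agent's budget and so prevent imitation. Also, the estimates degenerate when an agent is nearly out of money, and the other agents cannot tell when this happens. We treat the first with a separate deviation and the second with a Gr\"onwall inequality.

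\paragraph{Organization}
Section~\ref{sec:prelim} defines the game and examines nearly public budgets. Section~\ref{sec:claims} states the results and Section~\ref{sec:sketch} sketches the main argument. Section~\ref{sec:compare} shows that the amount of privacy we require is nearly necessary, and Section~\ref{sec:future} lists open problems. The complete proofs of the two theorems are in Appendices~\ref{app:main} and~\ref{app:safe}.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem definition}
There are $n\ge2$ agents and $k\ge2$ identical items, sold in rounds $1,\dots,k$. Agent $i$ has a budget $B_i\in[\beta,1]$, where $\beta>0$ is a constant. In each round every agent submits a nonnegative bid that is at most her remaining budget. A highest bidder wins the item and pays her bid. Ties are broken by any rule that depends on the bids, the public history and the seller's own randomness. The seller then announces the winner and the price, and may announce further information about the bids.

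Time $t$ is the moment after round $t$. We write $x_i(t)$ for the number of items that agent $i$ has won by time $t$, and $S_i(t)$ for the amount she has paid. Her payoff is $x_i(k)$. Section~\ref{sec:values} adds a value for money. We put
\[
B=\sum_iB_i,\qquad f_i=\frac{B_i}{B},\qquad b_i(t)=B_i-S_i(t),\qquad b(t)=\sum_ib_i(t).
\]

\paragraph{Information}
Agent $i$ observes her budget $B_i$ and a signal $\theta_i$. There is a common prior, under which $\theta=(\theta_1,\dots,\theta_n)$ has an arbitrary joint distribution.

\begin{definition}[Private Budgets]\label{def:private}
The budgets are \emph{private} if, given $\theta$, they are independent and each $B_i$ has a density $g_i(\cdot\mid\theta_i)$ that depends only on $\theta_i$. In this case we extend the densities by zero outside $[\beta,1]$ and define
\[
\omega(\delta)=\max_i\ \frac12\,\E\int_{\mathbb R}\bigl|g_i(z+\delta\mid\theta_i)-g_i(z\mid\theta_i)\bigr|\,dz .
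\]
\end{definition}

Trivial signals give independent budgets. The definition also covers an arbitrary information structure in which each budget is perturbed by a small independent shock that only its owner observes. Translation is continuous in $L^1$, so by dominated convergence $\omega(\delta)\to0$ as $\delta\to0$. If each $g_i$ is uniform on an interval of length $\sigma$, then $\omega(\delta)\le|\delta|/\sigma$.

\paragraph{Equilibrium}
A strategy of agent $i$ measurably maps $\theta_i$, $B_i$, a private random seed and the announcements so far to a feasible bid.

\begin{definition}[$\eps$-Equilibrium]
A strategy profile is an \emph{$\eps$-equilibrium} if no agent can raise her ex ante expected payoff by more than $\eps$ by changing her strategy.
\end{definition}

This is a weak requirement. Every Bayes--Nash equilibrium, and hence every refinement of it, satisfies it with $\eps=0$.

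\begin{definition}[Distance from the Competitive Outcome]
For a play of the auction, let
\[
\Dist=\max_{i}\ \max_{0\le t\le k}\ \max\left\{\Bigl|S_i(t)-\frac tkB_i\Bigr|,\ \Bigl|\frac{x_i(t)}k-\frac tkf_i\Bigr|\right\}\ \in[0,1].
\]
\end{definition}

Asymptotic notation hides dependence on $n$ and $\beta$.

\subsection{Warm-up: Nearly public budgets}

When the budgets are known to within a fraction of the price of one item, equilibria can be far from competitive.

\begin{proposition}\label{prop:blocks}
Suppose there are positive integers $q_1,\dots,q_n$ with sum $k$, and prices $p<p'$, such that $q_ip'\le B_i<(q_i+1)p$ always holds for all $i$. Then there is an exact equilibrium in which agent $1$ wins the first $q_1$ items, agent $2$ wins the next $q_2$, and so on.
\end{proposition}

\begin{proof}
Divide the rounds into consecutive blocks of lengths $q_1,\dots,q_n$. While agent $i$ has fewer than $q_i$ items, she bids $p'$ in block $i$ and $p$ elsewhere. Afterwards she bids $0$. These bids are feasible and produce the stated outcome.

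Suppose agent $i$ follows this strategy and ends with fewer than $q_i$ items. Then every price was at least $p$, so every other agent $l$ bought at most $q_l$ items. Fewer than $k$ items were sold, which is impossible. Hence each agent secures her $q_i$ items whatever the others do, and no deviation can yield more.
\end{proof}

The hypothesis holds, for example, when $n$ divides $k$ and all budgets lie in $[a,a+\sigma]$ with $k\sigma<an$.

One might try to keep this outcome under greater uncertainty by having the agents first signal their budgets through tiny bids, and then computing the blocks and the price from the signals. This fails because the agent who buys last would exaggerate. The others would then exhaust their budgets on fewer items and leave the rest to her. Our main theorem shows that every noncompetitive arrangement fails, however elaborate it is.

\section{General Case}
\label{sec:claims}

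\subsection{The Safe Strategy}

Suppose that $m$ rounds remain, and scale money so that the agent's remaining budget is $1$. For $0\le j\le m$ and $0\le b\le 1$ let
\[
a(j,b)=\sqrt m-\sqrt{jb}.
\]

\begin{quote}
\emph{Safe strategy:} Keep a number $A$, initially $3$. When $j\ge1$ rounds and a budget $b$ remain, compute
\[
p=\frac{a(j-1,b)^2-a(j,b)^2}{A}.
\]
If $p\ge b$, stop, that is, bid $0$ from now on. Otherwise bid $p$. After a loss leave $A$ unchanged. After a win multiply $A$ by $a(j-1,b-p)^2/a(j-1,b)^2$.
\end{quote}

The strategy uses only the agent's own budget, the number of rounds, and her record of wins and losses.

\begin{theorem}\label{thm:safe}
Suppose that $m$ rounds remain and an agent holds a fraction $f>0$ of the total remaining budget. Whatever the other agents do, and however ties are broken, the safe strategy wins at least $fm-3\ln(fm+1)-16$ of these rounds.
\end{theorem}

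The proof is in Appendix~\ref{app:safe}. From now on let
\[
R=3\ln(k+1)+16 .
\]

\begin{proposition}\label{prop:exist}
For every prior, the profile in which all agents use the safe strategy is an $nR$-equilibrium.
\end{proposition}

\begin{proof}
Agent $i$ wins at least $kf_i-R$ items. If she deviates, each other agent $l$ still wins at least $kf_l-R$, which leaves at most $kf_i+(n-1)R$.
\end{proof}

\subsection{Properties of All Equilibria}

The following is our main result.

\begin{theorem}\label{thm:main}
For every $n\ge2$, $\beta>0$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Suppose the budgets are private in the sense of Definition~\ref{def:private}, and let
\[
\eta=\frac{\eps+R}{k},\qquad r=\inf_{\delta>0}\Bigl(\frac\eta\delta+\delta+\omega(\delta)\Bigr).
\]
Then every $\eps$-equilibrium satisfies
\[
\E[\Dist]\le\gamma+C\,r^{1/30}.
\]
\end{theorem}

We have not optimized the exponent. The constant does not depend on the prior, so the prior may vary with $k$.

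\begin{corollary}\label{cor:limit}
Fix $n$ and $\beta$, and consider $\eps_k$-equilibria of auctions with private budgets as $k\to\infty$. Assume one of the following.
\begin{enumerate}
\item[(a)] The prior is fixed and $\eps_k=o(k)$.
\item[(b)] The $k$-th prior has $\omega(\delta)\le|\delta|/\sigma_k$ for all $\delta$, where $\sigma_k\le1$, and $\eps_k+\log k=o(k\sigma_k)$.
\end{enumerate}
Then $\E[\Dist]\to0$. Consequently the revenue is $(1+o(1))B$. Moreover, for fixed $0\le u<u'\le1$, agent $i$ wins a fraction $f_i+o(1)$ of the rounds in $(uk,u'k]$ and pays an average price of $(1+o(1))B/k$ for them. Here each $o(1)$ tends to zero in probability.
\end{corollary}

\begin{proof}
Take $\delta=\sqrt\eta$ in case (a) and $\delta=\sqrt{\eta\sigma_k}$ in case (b). In both cases $r\to0$. Since $\gamma$ is arbitrary, $\E[\Dist]\to0$. In the given rounds agent $i$ pays $(u'-u)B_i+o(1)$ and wins $((u'-u)f_i+o(1))k$ items, and both $B_i$ and $f_i$ are bounded away from zero.
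\end{proof}

\paragraph{Dependencies}
The proof of Theorem~\ref{thm:main} has four steps.
\begin{itemize}
\item Theorem~\ref{thm:safe} bounds the gain from pretending to have a different budget (Lemma~\ref{lem:pretend}). This shows that the share an agent can secure has almost no drift (Lemma~\ref{lem:share}) and controls very high prices (Lemma~\ref{lem:jump}).
\item These three lemmas imply that the marginal value of money has almost no drift (Lemma~\ref{lem:marginal}).
\item Together with monotonicity (Lemma~\ref{lem:monotone}) and the bound on learning (Lemma~\ref{lem:learning}), this forces constant spending rates (Lemma~\ref{lem:pace}).
\item Constant spending rates reveal the budgets, and then Lemma~\ref{lem:share} forces constant winning rates (Lemma~\ref{lem:wins}).
\end{itemize}

\subsection{Agents who value money}
\label{sec:values}

In the model of \citet{HDM12} the utility of agent $i$ is $v_ix_i(k)+b_i(k)$, where $v_i$ exceeds $2^k$ times the budgets. Let us instead allow $v_i$ to be any function of $(\theta_i,B_i)$ with $v_i\ge v_{\min}>0$. In particular, the values may be private and correlated.

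Dividing by $v_i$ does not change best responses and expresses the utility in items, as $x_i(k)+b_i(k)/v_i$. The second term lies in $[0,1/v_{\min}]$. So an $\eps$-equilibrium for these utilities is an $(\eps+1/v_{\min})$-equilibrium in our sense, and conversely. Proposition~\ref{prop:exist} and Theorem~\ref{thm:main} therefore hold with this additional slack. In particular, for a fixed prior, the conclusions of Corollary~\ref{cor:limit} hold for all equilibria with slack $o(k)$ whenever $kv_{\min}\to\infty$.

\section{Proof Sketch}
\label{sec:sketch}

This section explains the idea behind Theorem~\ref{thm:main} and ignores error terms. Appendix~\ref{app:main} does not rely on it.

\subsection{The Marginal Value of Money}

Let $\mu_t=1-t/k$. By switching to the safe strategy at time $t$, agent $i$ secures approximately the fraction
\[
\phi_i(t)=\frac{x_i(t)}k+\mu_t\frac{b_i(t)}{b(t)}
\]
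of all the items. These fractions sum to one, and so do the equilibrium payoffs divided by $k$. No agent gains by switching, so no agent loses by switching either.

Define the \emph{pace} of agent $i$ as $y_i(t)=b_i(t)/\mu_t$, and let $Y=\sum_iy_i$. Spending at a constant rate means that $y_i(t)$ stays equal to $B_i$. An extra amount $\delta$ of money at time $t$ raises $\phi_i(t)$ by about $\delta\lambda_i(y(t))$, where
\[
\lambda_i(y)=\frac{Y-y_i}{Y^2}.
\]
An agent with budget $B_i+\delta$ can imitate an agent with budget $B_i$ and switch at time $t$. Compared with switching at once, she gains about $\delta\,\E[\lambda_i(y(t))-\lambda_i(y(0))]$. Both signs of $\delta$ are possible, and $t$ may be a stopping time. So $\lambda_i(y(t))$ has no drift given the information of agent $i$.

\subsection{Constant Spending Rates}

Divide the auction into short windows. The change of $y_i$ in a window is determined by $y_i$, the length of the window and agent $i$'s payments in it. Let $d_i$ be the change obtained by replacing the length and the payments with their public forecasts. Agent $i$ knows $d_i$ at the start of the window, so $\E[d_i\,\Delta\lambda_i]=0$.

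In most windows the public learns little. The forecast errors are then nearly uncorrelated with the hidden budgets, and we may replace the true change of $y$ with $d$. Summing over the agents, and writing $D=\sum_id_i$ and $q_i=y_i/Y$, we get
\[
0\approx-\E\sum_{i,l}d_i\frac{\partial\lambda_i}{\partial y_l}d_l
=\E\left[\frac{\sum_i(d_i-q_iD)^2+\bigl(1-\sum_iq_i^2\bigr)D^2}{Y^2}\right].
\]
Hence $d\approx0$. The forecast errors form a martingale with small steps, so they do not accumulate, and the paces stay constant.

\section{Comparison with complete information}
\label{sec:compare}

Proposition~\ref{prop:blocks} shows that the order of sale need not be competitive when the budgets are nearly public. For approximate equilibria the prices need not be competitive either.

\begin{proposition}\label{prop:collude}
There is a constant $C_0=C_0(n,\beta)$ with the following property. If each $B_i$ lies in a known interval $[a_i,a_i+\sigma]\subseteq[\beta,1]$, where $\sigma\ge0$, then there is a $C_0(k\sigma+\log k)$-equilibrium with revenue at most $1/k$.
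\end{proposition}

\begin{proof}
Let $\bar f_i=a_i/\sum_la_l$, so that $|f_i-\bar f_i|=O(\sigma)$. Fix a schedule that gives item $t$ to an agent maximizing $t\bar f_i-x_i(t-1)$. These numbers sum to $1$, so their maximum is positive. Hence the schedule satisfies $x_i(t)<t\bar f_i+1$ for all $i$ and $t$, and therefore also $x_i(t)>t\bar f_i-n$.

In each round the scheduled agent bids $\beta/k^2$ and the others bid $0$. After the first round whose winner or price differs from this plan, all agents who have money left switch to the safe strategy. If nobody deviates, the revenue is $\beta/k$ and agent $i$ wins more than $k\bar f_i-n$ items.

Suppose agent $i$ deviates and round $t$ is the first to differ from the plan. At time $t$ any other agent $l$ has at least $(t-1)\bar f_l-n$ items. She has paid at most $\beta/k$, so she holds at least a fraction $f_l-1/k$ of the remaining money. By Theorem~\ref{thm:safe} she ends with at least $k\bar f_l-O(k\sigma+\log k)$ items. This leaves at most $k\bar f_i+O(k\sigma+\log k)$ for agent $i$.
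\end{proof}

Table~\ref{tab:regimes} summarizes the picture. When $\eps\ge2C_0\log k$, the transition to competitive behavior occurs at $k\sigma$ of order $\eps$. For exact equilibria, the uncertainty that is needed in the worst case lies between a constant number of items and slightly more than $\log k$ items.

\begin{table}[h]
\centering
\caption{Independent budgets, each uniform on an interval of length $\sigma$}
\label{tab:regimes}
\medskip
\begin{tabular}{lll}
\hline\\[-2ex]
Uncertainty & Outcome & Source\\[.5ex]
\hline\\[-2ex]
$\eps+\log k=o(k\sigma)$ & all $\eps$-equilibria become competitive & Corollary~\ref{cor:limit}\\[.5ex]
$C_0(k\sigma+\log k)\le\eps$ & some $\eps$-equilibrium has revenue $\le1/k$ & Proposition~\ref{prop:collude}\\[.5ex]
$k\sigma<\beta n$, same interval, $n\mid k$ & some exact equilibrium sells in blocks & Proposition~\ref{prop:blocks}\\[.5ex]
\hline
\end{tabular}
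\end{table}

\section{Conclusion and future directions}
\label{sec:future}

For item-maximizing agents with private budgets, pacing at the market-clearing price is the only limiting equilibrium outcome, even when there are just two agents. The following questions remain open.

\begin{itemize}
\item What happens when the values are of the same order as the market price? The game is then far from constant-sum, and switching to a safe strategy may be costly.
\item Does the theorem hold for every smooth joint density of the budgets? Our imitation argument uses the fact that, given her signal, an agent's budget does not affect her beliefs about the others.
\item Does it hold for second-price auctions? There a high bid can certify a budget without being paid.
\item Do exact equilibria always exist, and do their prices converge round by round?
\end{itemize}

\newpage
\appendix

\section{Proof of the Competitive Limit Theorem}
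\label{app:main}

\subsection{Notations}

Fix $\gamma$ and an $\eps$-equilibrium $s=(s_1,\dots,s_n)$. Unless stated otherwise, random variables refer to the play of $s$. The letter $C$ and the notation $O(\cdot)$ stand for constants that depend only on $n$, $\beta$ and $\gamma$, and $C$ may change from line to line. Norms of vectors and matrices are Euclidean.

Choose $\delta_0>0$ with $\eta/\delta_0+\delta_0+\omega(\delta_0)\le2r$, and set
\[
h=r^{2/5},\qquad c=\gamma\beta/4,\qquad T=\lfloor(1-\gamma)k\rfloor .
\]
Since $\Dist\le1$, we may assume that $r$ is smaller than a suitable constant. Using also $r\ge2\sqrt\eta$, we then have
\begin{equation}\label{eq:params}
1/k\le\eta\le r\le h\le c/3,\qquad \delta_0\le c/2 .
\end{equation}

Let $\F_t$ be the $\sigma$-field generated by the announcements in rounds $1,\dots,t$. Let $\G^i_t$ be generated by $\F_t$, $\theta_i$, $B_i$ and the seed of agent $i$. Her bid in round $t+1$ is $\G^i_t$-measurable. A stopping time is \emph{public} if it is a stopping time of $(\F_t)$, and it is a stopping time \emph{of agent $i$} if it is one of $(\G^i_t)$.

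Recall that $\mu_t=1-t/k$. For $t<k$ put $y_i(t)=b_i(t)/\mu_t$, so that $y(0)=(B_1,\dots,B_n)$. For $t\le T$ we have $\mu_t\ge\gamma$ and $y(t)\in[0,1/\gamma]^n$. Whenever $b_i(t)+\delta\ge0$, define
\[
\phi_i^\delta(t)=\frac{x_i(t)}k+\mu_t\,\frac{b_i(t)+\delta}{b(t)+\delta},\qquad \phi_i=\phi_i^0,
\]
with the convention $0/0=1$. With this convention,
\[
0\le\phi_i^\delta(t)\le1,\qquad \phi_i(0)=f_i,\qquad \phi_i(t)=\lim_{\delta\downarrow0}\phi_i^\delta(t),\qquad \sum_i\phi_i(t)\ge1 .
\]
Define the $\G^i_0$-measurable weight
\[
w_i^\delta=\min\Bigl\{1,\frac{g_i(B_i+\delta\mid\theta_i)}{g_i(B_i\mid\theta_i)}\Bigr\},
\qquad\text{which satisfies}\qquad \E[1-w_i^\delta]\le\omega(|\delta|).
\]
Finally, for a nonzero vector $y\ge0$ with coordinate sum $Y$, let $\lambda_i(y)=(Y-y_i)/Y^2$. On the convex set $\{y\in[0,1/\gamma]^n:y_i\ge c\}$, the function $\lambda_i$ and its first two derivatives are bounded by $C$.

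\subsection{Main Proof}

\subsubsection{Pretending to Have Another Budget}

\begin{lemma}\label{lem:pretend}
Let $s_i'$ be any strategy of agent $i$. Consider the play of $(s_i',s_{-i})$, and let $\rho\le k$ be a stopping time of agent $i$ in this play.
\begin{enumerate}
\item[(a)] Let $\delta\ne0$. If $\delta<0$, assume that $b_i(\rho)+\delta>0$ and that her bid in each round $t\le\rho$ is at most $b_i(t-1)+\delta$. Then $\E\bigl[w_i^\delta\,(\phi_i^\delta(\rho)-\phi_i^\delta(0))\bigr]\le n\eta$.
\item[(b)] $\E[\phi_i(\rho)]\le\E[f_i]+n\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We measure payoffs as fractions of $k$. Any agent $l$ could use the safe strategy from the start, so her equilibrium payoff is at least $\E[f_l]-\eta$. The payoffs sum to one, so that of agent $i$ is at most $\E[f_i]+(n-1)\eta$. Hence no strategy gives her more than
\begin{equation}\label{eq:cap}
\E[f_i]+(n-1)\eta+\eps/k
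\end{equation}
against $s_{-i}$.

Write $g=g_i(\cdot\mid\theta_i)$ and consider the following strategy. If her true budget is $z'$, she \emph{pretends} with probability $\min\{1,g(z'-\delta)/g(z')\}$. This means that she follows $s_i'$ as if her budget were $z=z'-\delta$ until time $\rho$, and then uses the safe strategy with her true remaining budget. By assumption the bids are feasible and this remaining budget is positive. If she does not pretend, she uses the safe strategy from the start.

Given $\theta$ and the other budgets, the pretended budget $z$ has the sub-probability density $\min\{g(z),g(z+\delta)\}$. The other agents observe only announcements, which do not depend on her budget except through her bids. So on the event that she pretends, the law of the play up to time $\rho$, with $z$ in place of $B_i$, is the law under $(s_i',s_{-i})$ weighted by $w_i^\delta$. In these terms her true initial share is $\phi_i^\delta(0)$, and by Theorem~\ref{thm:safe} her payoff is at least $\phi_i^\delta(\rho)-R/k$. When she does not pretend, her payoff is at least her true initial share minus $R/k$. Her expected payoff is therefore at least
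\[
\E[f_i]+\E\bigl[w_i^\delta\,(\phi_i^\delta(\rho)-\phi_i^\delta(0))\bigr]-R/k .
\]
Comparing with \eqref{eq:cap} proves (a). Part (b) follows by letting $\delta\downarrow0$, since $w_i^\delta\to1$ in $L^1$ and $\phi_i^\delta\to\phi_i$ boundedly.
\end{proof}

\begin{lemma}\label{lem:share}
For public stopping times $\tau\le\tau'\le k$ and every agent $i$,
\[
\E\Bigl|\E\bigl[\phi_i(\tau')-\phi_i(\tau)\mid\G^i_\tau\bigr]\Bigr|\le2n^2\eta .
\]
\end{lemma}

\begin{proof}
A public stopping time is a stopping time of every agent. Apply Lemma~\ref{lem:pretend}(b) to the agents $l\ne i$ and use $\sum_l\phi_l\ge1=\sum_lf_l$. This shows that both $\E[\phi_i(\tau)]$ and $\E[\phi_i(\tau')]$ are at least $\E[f_i]-(n-1)n\eta$.

Let $\Delta=\phi_i(\tau')-\phi_i(\tau)$ and $A\in\G^i_\tau$. The time $\rho$ that equals $\tau'$ on $A$ and $\tau$ elsewhere is a stopping time of agent $i$. By Lemma~\ref{lem:pretend}(b),
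\[
\E[\one_A\Delta]=\E[\phi_i(\rho)]-\E[\phi_i(\tau)]\le n^2\eta .
\]
The time that equals $\tau$ on $A$ and $\tau'$ elsewhere gives $-\E[\one_A\Delta]\le n^2\eta$ in the same way. Apply these two bounds to the events on which $\E[\Delta\mid\G^i_\tau]$ is positive and negative, respectively.
\end{proof}

\subsubsection{High Prices}

Let $\kappa$ be the first round whose price exceeds $h$, with $\kappa=\infty$ if there is none, and let $\bar\tau=\min\{\kappa,T\}$. The price is the highest bid, so no bid exceeds $h$ before round $\kappa$. Let $\Ev$ be the event that $\kappa\le T$ and some agent $i$ who loses round $\kappa$ has $b_i(\kappa-1)\ge c$.

\begin{lemma}\label{lem:jump}
$\Prob(\Ev)\le C\eta/h$.
\end{lemma}

\begin{proof}
For each agent $l$, let $s_l'$ follow $s_l$ until the first round in which $s_l$ prescribes a bid above $h$, and bid $0$ from that round on. Let $\rho$ be the minimum of that round, the first round with a price above $h$, and $T$. This is a stopping time of agent $l$. Run $(s_l',s_{-l})$ and $s$ with the same signals, budgets and randomness. The two plays agree before round $\kappa$, and $\rho=\bar\tau$. Let $\phi_l'$ be the value of $\phi_l(\rho)$ in the modified play.

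If $\kappa>T$, then $\phi_l'=\phi_l(\bar\tau)$. The same is true if $\kappa\le T$ and $l$ loses round $\kappa$ under $s$. Indeed, she then also loses in the modified play, at the same price, and $\phi_l$ depends on the other budgets only through their sum.

Suppose that $l$ wins round $\kappa\le T$ under $s$, at a price $p>h$. Write $b_l$ and $b$ for the budgets at time $\kappa-1$. In the modified play she pays nothing in round $\kappa$, so
\[
\phi_l'-\phi_l(\kappa)\ \ge\ \mu_\kappa\Bigl(\frac{b_l}{b}-\frac{b_l-p}{b-p}\Bigr)-\frac1k\ \ge\ \frac{\gamma h\,(b-b_l)}{n^2}-\frac1k .
\]
Here the bracket equals $p(b-b_l)/(b(b-p))$ if $b>b_l$, and it is zero if $b=b_l$. On $\Ev$ we have $b-b_l\ge c$. Summing over the agents and using Lemma~\ref{lem:pretend}(b),
\[
1+n^2\eta\ \ge\ \sum_l\E[\phi_l']\ \ge\ 1-\frac1k+\frac{\gamma hc}{n^2}\,\Prob(\Ev).
\]
The claim follows because $1/k\le\eta$.
\end{proof}

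\subsubsection{Windows}

We choose windows in which both little time passes and little money is spent. Define
\[
\clk(t)=\frac tk+\sum_iS_i(t),\qquad M=\Bigl\lceil\frac{n+1}h\Bigr\rceil .
\]
For $0\le j\le M$, let $\tau_j$ be the minimum of $\bar\tau$ and the first time $t$ with $\clk(t)\ge jh$. These are public stopping times with $\tau_0=0$. Since $\clk(T)<n+1$, we have $\tau_M=\bar\tau$. To leave out the round with a high price, put
\[
t_j=\min\{\tau_j,\kappa-1\},\qquad y^j=y(t_j).
\]
The time $t_j$ need not be a stopping time, but its value is publicly known at time $\tau_j$. We abbreviate $\F_{(j)}=\F_{\tau_j}$ and $\G^i_{(j)}=\G^i_{\tau_j}$. The coordinate $y_i^j$ is $\G^i_{(j)}$-measurable.

For every $j<M$,
\begin{equation}\label{eq:window}
\clk(t_{j+1})-\clk(t_j)\le3h .
\end{equation}
To see this, suppose that $t_{j+1}>t_j$. Then $\tau_j<\bar\tau$, so $t_j=\tau_j$ and $\clk(t_j)\ge jh$. Also $\clk(t_{j+1}-1)<(j+1)h$, and round $t_{j+1}<\kappa$ adds at most $h+1/k\le2h$ to the clock.

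Record the length of window $j$ and the payments made in it as
\[
\xi^j=\frac1{\mu_{t_{j+1}}}\Bigl(\frac{t_{j+1}-t_j}k,\ S_1(t_{j+1})-S_1(t_j),\ \dots,\ S_n(t_{j+1})-S_n(t_j)\Bigr)^{\!\top}\in\mathbb R^{n+1}.
\]
This vector is $\F_{(j+1)}$-measurable, and $|\xi^j|\le Ch$ by \eqref{eq:window}. Let $Q(y)$ be the $n\times(n+1)$ matrix $[\,y\mid-I\,]$. From $b_i(t)=\mu_ty_i(t)$ we get the exact identity
\begin{equation}\label{eq:step}
y^{j+1}-y^j=Q(y^j)\,\xi^j .
\end{equation}
In particular $|y^{j+1}-y^j|\le Ch$. The same computation gives $|y(t)-y^j|\le Ch$ for $t_j\le t\le t_{j+1}$.

Let $\nu_i$ be the first index $j\le M$ with $y_i^j<\beta/2$, or $\infty$ if there is none, and let $\nu=\min_i\nu_i$. Each $\nu_i\ge1$ is a stopping time of $(\G^i_{(j)})_j$, whereas no agent need know $\nu$. By \eqref{eq:window} and \eqref{eq:params},
\begin{equation}\label{eq:solvent}
y_i^j\ \ge\ b_i(t_j)\ \ge\ \gamma\beta/2-3h\ \ge\ c\qquad\text{for all }j\le\min\{\nu_i,M\}.
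\end{equation}

\subsubsection{The Marginal Value of Money}

\begin{lemma}\label{lem:marginal}
Let $j<M$, and let $H$ be $\G^i_{(j)}$-measurable with $|H|\le1$. Then
\[
\Bigl|\E\bigl[\one_{\{j<\nu_i\}}\,H\,\bigl(\lambda_i(y^{j+1})-\lambda_i(y^j)\bigr)\bigr]\Bigr|\le Cr/h .
\]
\end{lemma}

\begin{proof}
Let $J\le\min\{\nu_i,M\}$ be a stopping time of $(\G^i_{(j)})_j$. We first show that
\begin{equation}\label{eq:optional}
\bigl|\E[\lambda_i(y^J)-\lambda_i(y^0)]\bigr|\le Cr/h .
\end{equation}
Fix $\delta\in\{\delta_0,-\delta_0\}$ and write $w=w_i^\delta$.

\emph{An upper bound with the shifted budget.} Let $\rho$ be the minimum of $\tau_J$ and the first time $t$ at which $s_i$ prescribes a bid above $h$ for round $t+1$. This is a stopping time of agent $i$. We have $\rho=t_J$ except in one case, namely when $\tau_J=\kappa$ and her bid in round $\kappa$ is at most $h$. In that case $\rho=t_J+1$ and another agent wins round $\rho$, which can only raise her fraction of the remaining money. So in all cases
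\[
b_i(\rho)=b_i(t_J)\ge c,\qquad \phi_i^\delta(\rho)\ge\phi_i^\delta(t_J)-1/k .
\]
Her bids in rounds up to $\rho$ are at most $h\le c-\delta_0$. Lemma~\ref{lem:pretend}(a) therefore applies with $s_i'=s_i$ and gives
\begin{equation}\label{eq:upper}
\E\bigl[w\,(\phi_i^\delta(t_J)-\phi_i^\delta(0))\bigr]\le n\eta+1/k .
\end{equation}

\emph{A lower bound with the actual budget.} The variable $w\one_{\{l<J\}}$ is $\G^i_{(l)}$-measurable and lies in $[0,1]$. By Lemma~\ref{lem:share},
\[
\E\bigl[w\,(\phi_i(\tau_J)-\phi_i(0))\bigr]=\sum_{l<M}\E\bigl[w\one_{\{l<J\}}(\phi_i(\tau_{l+1})-\phi_i(\tau_l))\bigr]\ge-2n^2\eta M .
\]
If $t_J\ne\tau_J$, then $\tau_J=\kappa\le T$ and $t_J=\kappa-1$. If agent $i$ wins round $\kappa$, her fraction of the money does not rise, so $\phi_i(\tau_J)\le\phi_i(t_J)+1/k$. If she loses it, then $\Ev$ occurs by \eqref{eq:solvent}. Hence $\phi_i(t_J)\ge\phi_i(\tau_J)-1/k-\one_{\Ev}$ always holds. With Lemma~\ref{lem:jump} we obtain
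\begin{equation}\label{eq:lower}
\E\bigl[w\,(\phi_i(t_J)-\phi_i(0))\bigr]\ge-C\eta/h .
\end{equation}

\emph{Taking the difference.} At any time $t\le T$ with $b_i(t)\ge c$,
\[
\phi_i^\delta(t)-\phi_i(t)=\delta\,\lambda_i(y(t))\,\frac{b(t)}{b(t)+\delta}=\delta\,\lambda_i(y(t))+O(\delta^2).
\]
Subtracting \eqref{eq:lower} from \eqref{eq:upper} thus gives
\[
\delta\,\E\bigl[w\,(\lambda_i(y^J)-\lambda_i(y^0))\bigr]\le C\eta/h+C\delta_0^2 .
\]
Divide by $\delta_0$ and replace $w$ by $1$, which changes the expectation by at most $C\omega(\delta_0)$. Since $\delta$ may have either sign, the left side of \eqref{eq:optional} is at most $C(\eta/(h\delta_0)+\delta_0+\omega(\delta_0))\le Cr/h$.

Now let $A\in\G^i_{(j)}$ be a subset of $\{j<\nu_i\}$. Apply \eqref{eq:optional} to the stopping times $\min\{j,\nu_i\}$ and $\min\{j,\nu_i\}+\one_A$, and subtract. This gives
\[
\bigl|\E[\one_A(\lambda_i(y^{j+1})-\lambda_i(y^j))]\bigr|\le Cr/h .
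\]
Choose for $A$ the two parts of $\{j<\nu_i\}$ on which the conditional expectation of the increment given $\G^i_{(j)}$ is positive and negative. It follows that on $\{j<\nu_i\}$ this conditional expectation has $L^1$ norm at most $Cr/h$, which proves the lemma.
\end{proof}

\subsubsection{Monotonicity and Learning}

Let $\Lambda(y)$ be the negative of the Jacobian of $(\lambda_1,\dots,\lambda_n)$. With $q_i=y_i/Y$, its entries are
\[
\Lambda_{il}(y)=\frac{\one_{\{i=l\}}+1-2q_i}{Y^2}.
\]

\begin{lemma}\label{lem:monotone}
For all $y\in[\beta/2,1/\gamma]^n$ and $d\in\mathbb R^n$ we have $|d|^2\le C\,d^\top\Lambda(y)d$.
\end{lemma}

\begin{proof}
With $D=\sum_id_i$,
\[
Y^2\,d^\top\Lambda(y)d=|d|^2+D^2-2D\sum_iq_id_i=\sum_i(d_i-q_iD)^2+\Bigl(1-\sum_iq_i^2\Bigr)D^2 .
\]
On the given set $Y\le C$ and $1-\sum_iq_i^2\ge2q_1q_2\ge1/C$. Finally, $|d|^2\le2\sum_i(d_i-q_iD)^2+2D^2$.
\end{proof}

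The next lemma bounds how much the public can learn about a hidden process of bounded variation. The variables in it need not be adapted.

\begin{lemma}\label{lem:learning}
Let $X_0,\dots,X_M$ be real random variables with $|X_0|+\sum_{j<M}|X_{j+1}-X_j|\le V$ for a constant $V$. Then
\[
\sum_{j<M}\E\Bigl[\bigl(\E[X_j\mid\F_{(j+1)}]-\E[X_j\mid\F_{(j)}]\bigr)^2\Bigr]\le3V^2 .
\]
\end{lemma}

\begin{proof}
Let $e_j=\E\bigl[\E[X_j\mid\F_{(j)}]^2\bigr]\in[0,V^2]$. By orthogonality the $j$-th term equals $\E\bigl[\E[X_j\mid\F_{(j+1)}]^2\bigr]-e_j$. All the variables are bounded by $V$, so this is at most $e_{j+1}-e_j+2V\,\E|X_{j+1}-X_j|$. Summing over $j$ gives the bound.
\end{proof}

\subsubsection{Constant Spending Rates}

\begin{lemma}\label{lem:pace}
$\E\bigl[\max_{t\le T}|y(t)-y(0)|\bigr]\le Cr^{1/10}$.
\end{lemma}

\begin{proof}
Define the public forecast and the predicted change of the paces by
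\[
\bar\xi^j=\E[\xi^j\mid\F_{(j)}],\qquad d^j=Q(y^j)\,\bar\xi^j .
\]
Then $|d^j|\le Ch$. The coordinate $d_i^j$ depends only on $\bar\xi^j$ and $y_i^j$, so it is $\G^i_{(j)}$-measurable.

\emph{Step 1: summing the agents' conditions.} Apply Lemma~\ref{lem:marginal} with $H=d_i^j/(Ch)$ and sum over $i$. This gives
\[
\Bigl|\E\sum_i\one_{\{j<\nu_i\}}\,d_i^j\,\bigl(\lambda_i(y^{j+1})-\lambda_i(y^j)\bigr)\Bigr|\le Cr .
\]
When $j<\nu_i$, both $y_i^j$ and $y_i^{j+1}$ are at least $c$ by \eqref{eq:solvent}, so the derivatives of $\lambda_i$ are bounded on the segment from $y^j$ to $y^{j+1}$. Hence the sum inside the expectation is always $O(h^2)$. On the event $\{j<\nu\}$ all $n$ terms are present, and by Taylor's theorem the sum equals $-(d^j)^\top\Lambda(y^j)(y^{j+1}-y^j)+O(h^3)$. Therefore
\begin{equation}\label{eq:tested}
\E\bigl[\one_{\{j<\nu\}}\,(d^j)^\top\Lambda(y^j)(y^{j+1}-y^j)\bigr]\le C\bigl(r+h^3+h^2\,\Prob(\nu\le j)\bigr).
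\end{equation}

\emph{Step 2: removing the forecast errors.} For $0\le j\le M$, let $K_j=Q(y^j)^\top\Lambda(y^j)Q(y^j)$ if $j<\nu$, and $K_j=0$ otherwise. By \eqref{eq:step}, the left side of \eqref{eq:tested} equals
\[
\E\bigl[\one_{\{j<\nu\}}\,(d^j)^\top\Lambda(y^j)d^j\bigr]+\E\bigl[(\bar\xi^j)^\top K_j(\xi^j-\bar\xi^j)\bigr].
\]
In the second term we may replace $K_j$ by $\E[K_j\mid\F_{(j+1)}]$, because both vectors are $\F_{(j+1)}$-measurable. We may then subtract $\E[K_j\mid\F_{(j)}]$, because $\xi^j-\bar\xi^j$ has mean zero given $\F_{(j)}$. So the second term is at most $Ch^2\,\E|\Gamma_j|$ in absolute value, where
\[
\Gamma_j=\E[K_j\mid\F_{(j+1)}]-\E[K_j\mid\F_{(j)}].
\]
The sequence $K_j$ is bounded. It changes by $O(h)$ in each of $M=O(1/h)$ steps, apart from at most one drop to zero. Lemma~\ref{lem:learning}, applied to each entry, gives $\sum_j\E|\Gamma_j|^2\le C$. By the Cauchy--Schwarz inequality, $\sum_j\E|\Gamma_j|\le C/\sqrt h$.

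Fix an integer $J\le M$. Sum \eqref{eq:tested} over $j<J$, divide by $h$, and use Lemma~\ref{lem:monotone}. Since $r/h^2=\sqrt h$, we get
\begin{equation}\label{eq:drift}
\frac1h\sum_{j<J}\E\bigl[\one_{\{j<\nu\}}|d^j|^2\bigr]\le C\sqrt h+Ch\sum_{j<J}\Prob(\nu\le j).
\end{equation}

\emph{Step 3: bounding the displacement.} The process $W_j=\sum_{l<j}(\xi^l-\bar\xi^l)$ is an $(\F_{(j)})$-martingale with $M$ steps of size $O(h)$. Doob's inequality gives $\E[\max_j|W_j|^2]\le Ch$. By \eqref{eq:step},
\[
y^j-y^0=\sum_{l<j}d^l+\sum_{l<j}Q(y^l)(W_{l+1}-W_l).
\]
The matrices $Q(y^l)$ are bounded and have total variation $O(Mh)=O(1)$. Summation by parts therefore bounds the last sum by $C\max_l|W_l|$, on every play and for every $j$.

Let
\[
Z_J=\E\Bigl[\max_{j\le J}\bigl|y^{\min\{j,\nu\}}-y^0\bigr|^2\Bigr].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:drift},
\[
Z_J\ \le\ 2M\sum_{j<J}\E\bigl[\one_{\{j<\nu\}}|d^j|^2\bigr]+Ch\ \le\ C\sqrt h+Ch\sum_{j<J}\Prob(\nu\le j).
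\]
If $\nu\le j$, then $|y^\nu-y^0|>\beta/2$. So $\Prob(\nu\le j)\le4Z_j/\beta^2$, and
\[
Z_J\le C\sqrt h+Ch\sum_{j<J}Z_j\qquad\text{for all }J\le M.
\]
The discrete Gr\"onwall inequality yields $Z_M\le C\sqrt h\,(1+Ch)^M\le C\sqrt h$. In particular $\Prob(\nu\le M)\le C\sqrt h$.

\emph{Step 4: removing the stopping.} Suppose that $\nu=\infty$ and $\Ev$ does not occur. Then $\kappa>T$. Otherwise we would have $t_M=\kappa-1$, and by \eqref{eq:solvent} every loser of round $\kappa$ would hold at least $c$, so that $\Ev$ would occur. Hence $t_M=T$, and every $y(t)$ with $t\le T$ is within $Ch$ of some $y^j$.

The excluded event has probability at most $C\sqrt h+C\eta/h\le C\sqrt h$, and $y(t)$ is bounded for $t\le T$. So the expectation in the lemma is at most $\sqrt{Z_M}+C\sqrt h\le Ch^{1/4}=Cr^{1/10}$.
\end{proof}

\subsubsection{Constant Winning Rates}

\begin{lemma}\label{lem:wins}
For every agent $i$, $\E\bigl[\max_{t\le T}|x_i(t)-tf_i|\bigr]\le Ck\,r^{1/30}$.
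\end{lemma}

\begin{proof}
Let $\alpha=r^{1/10}$. For any nonzero vector $z\ge0$,
\begin{equation}\label{eq:lipschitz}
\Bigl|\frac{z_i}{\sum_lz_l}-f_i\Bigr|\le\frac{|\sum_lz_l-B|+|z_i-B_i|}{B}\le C\,|z-y(0)| .
\end{equation}
The bound also holds for $z=0$ under our convention. We use it twice.

First, take $z=y(t)$. By Lemma~\ref{lem:pace}, for each fixed $t\le T$,
\begin{equation}\label{eq:phiapprox}
\E\Bigl|\phi_i(t)-\frac{x_i(t)}k-\mu_tf_i\Bigr|\le C\alpha .
\end{equation}
Second, note the identity
\begin{equation}\label{eq:spend}
S_l(t)-\frac tkB_l=\mu_t\,\bigl(y_l(0)-y_l(t)\bigr).
\end{equation}
For $1\le t\le T$, take $z_l=(k/t)S_l(t)$ in \eqref{eq:lipschitz}. This shows that the public ratio $S_i(t)/\sum_lS_l(t)$ is within $C\alpha k/t$ of $f_i$ in $L^1$. Conditional expectation is a contraction in $L^1$ and fixes this ratio, so
\begin{equation}\label{eq:learned}
\E\bigl|\E[f_i\mid\G^i_t]-f_i\bigr|\le C\alpha k/t .
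\end{equation}

Let $L=\lceil\alpha^{-2/3}\rceil$, which is at most $k$ by \eqref{eq:params}, and use the deterministic times $u_j=\lfloor jT/L\rfloor$ for $0\le j\le L$. Put
\[
\ell_j=\frac{u_{j+1}-u_j}k\le\frac2L,\qquad \chi_j=\frac{x_i(u_{j+1})-x_i(u_j)}k\in[0,\ell_j],
\]
and write $\E_j$ for the conditional expectation given $\G^i_{u_j}$. For every $J\le L$,
\[
\frac{x_i(u_J)-u_Jf_i}k=\sum_{j<J}(\chi_j-\E_j\chi_j)+\sum_{j<J}\E_j[\chi_j-\ell_jf_i]+\sum_{j<J}\ell_j(\E_jf_i-f_i).
\]
We bound the expected maximum over $J$ of the absolute value of each sum.

The first sum is a martingale with $L$ steps of size at most $2/L$. By Doob's inequality it contributes $O(L^{-1/2})$.

By \eqref{eq:phiapprox}, the variable $\chi_j-\ell_jf_i$ is within $C\alpha$ of $\phi_i(u_{j+1})-\phi_i(u_j)$ in $L^1$. By Lemma~\ref{lem:share}, each term of the second sum has $L^1$ norm at most $C\alpha+2n^2\eta\le C\alpha$. This sum contributes $O(\alpha L)$.

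In the third sum, the indices with $u_j<k/L$ have total weight $\sum\ell_j\le3/L$. For the other indices, \eqref{eq:learned} gives $\E|\E_jf_i-f_i|\le C\alpha L$. This sum contributes $O(1/L+\alpha L)$.

Between consecutive times $u_j$, the quantity $(x_i(t)-tf_i)/k$ changes by at most $2/L$. The total is $O(L^{-1/2}+\alpha L)=O(\alpha^{1/3})=O(r^{1/30})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:spend} and Lemmas~\ref{lem:pace} and~\ref{lem:wins}, the maximum that defines $\Dist$, restricted to $t\le T$, has expectation at most $Cr^{1/30}$.

Let $t>T$. The quantity $(x_i(t)-tf_i)/k$ differs from its value at $T$ by at most $\mu_T$. The quantity $S_i(t)-(t/k)B_i$ is at most $\mu_T$, because $S_i(t)\le B_i\le1$. It is at least its value at $T$ minus $\mu_T$, because $S_i$ is nondecreasing. So the times after $T$ add at most $\mu_T\le\gamma+1/k$ to the maximum. Since $1/k\le r$, the theorem follows.
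\end{proof}

\section{Analysis of the Safe Strategy}
\label{app:safe}

We prove Theorem~\ref{thm:safe}. The notation in this appendix is local. The agent starts with budget $1$, so all agents together start with $1/f$. Consider a round, before she has stopped, that begins with $j\ge1$ rounds remaining, budget $b$ and number $A$. She only ever bids less than her budget, so $b>0$. Write
\[
u=\sqrt{jb},\qquad u'=\sqrt{(j-1)b},\qquad a=\sqrt m-u,\qquad a'=\sqrt m-u' .
\]
Then $0\le a<a'$ and $a'-a=b/(u+u')$. So the computed bid $p$ satisfies
\begin{equation}\label{eq:ratio}
z:=\frac pb=\frac{a+a'}{A\,(u+u')},
\end{equation}
and she stops exactly when $z\ge1$. If $z<1$, put $a''=\sqrt m-u'\sqrt{1-z}\ge a'$. A win replaces $A$ by $A(a''/a')^2$. Hence $A$ never decreases, and $A\ge3$ throughout.

Let $A^*$ be the final value of $A$. We first show that it is nearly as large as her proportional share.

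\begin{lemma}\label{lem:Alarge}
$fm\le A^*+9$.
\end{lemma}

\begin{proof}
Let $P$ be the sum of her bids so far. We claim that $P=a^2/A$ at the start of each round until she stops. Initially both sides are zero. After the bid $p=(a'^2-a^2)/A$, the sum is $a'^2/A$. If she loses, the new value of $a$ is $a'$ and $A$ is unchanged. If she wins, the new value of $a$ is $a''$, and the update of $A$ keeps the ratio equal to $a'^2/A$. This proves the claim.

The price in each round is at least her bid, and all prices are paid out of the budgets. Therefore $P\le1/f$.

If she never stops, then at the end $a=\sqrt m$. So $m/A^*=P\le1/f$, that is, $fm\le A^*$.

Suppose she stops in some round, in which $A=A^*$. By \eqref{eq:ratio} we have $a+a'\ge A(u+u')$. Also $a'=a+u-u'\le a+u+u'$. Hence $2a\ge(A-1)(u+u')\ge(A-1)u>0$. Since $\sqrt m=a+u$ and $A\ge3$,
\[
fm\le\frac mP=A\Bigl(1+\frac ua\Bigr)^2\le A\Bigl(1+\frac2{A-1}\Bigr)^2=A+\frac{4A^2}{(A-1)^2}\le A+9 .\qedhere
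\]
\end{proof}

It remains to show that $A^*$ is not much larger than the number of her wins.

\begin{lemma}\label{lem:Astep}
A win before stopping raises $A$ to at most $A+1+z+1/A$.
\end{lemma}

\begin{proof}
Since $a\le a'$ and $u'\le u$, equation \eqref{eq:ratio} gives $u'z\le a'/A$. For $0\le z\le1$,
\[
1-\sqrt{1-z}=\frac z{1+\sqrt{1-z}}\le\frac z{2-z}\le\frac{z(1+z)}2 .
\]
Hence $a''-a'=u'(1-\sqrt{1-z})\le a'(1+z)/(2A)$. The new value of $A$ is at most
\[
A\Bigl(1+\frac{1+z}{2A}\Bigr)^2\le A+1+z+\frac1A .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Let $w$ be the number of her wins before stopping. If $w=0$, then $A^*=3$ and $fm\le12$ by Lemma~\ref{lem:Alarge}, so the claim holds. Assume that $w\ge1$, and let $z_1,\dots,z_w<1$ be the values of $z$ in the rounds that she wins.

Define $\bar A_0=3$ and $\bar A_l=\bar A_{l-1}+1+z_l+1/\bar A_{l-1}$. Then $3+l\le\bar A_l\le3+3l$. The function $A+1/A$ is increasing for $A\ge1$, so by Lemma~\ref{lem:Astep} the value of $A$ after $l$ wins is at most $\bar A_l$. Thus
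\begin{equation}\label{eq:Afinal}
A^*\ \le\ 3+w+\sum_{l=1}^wz_l+\sum_{l=0}^{w-1}\frac1{3+l}\ \le\ 3+w+\sum_{l=1}^wz_l+\ln(w+1).
\end{equation}

Consider the round of the $w$-th win. It has $A\le\bar A_{w-1}\le3w$. Since $z<1$, equation \eqref{eq:ratio} gives $2a\le a+a'<A(u+u')\le2Au$. Therefore
\[
\sqrt m=a+u<(A+1)u\le(3w+1)\sqrt{mb},
\]
so $b>(3w+1)^{-2}$. On the other hand, $b=\prod_{l<w}(1-z_l)\le\exp(-\sum_{l<w}z_l)$. It follows that
\[
\sum_{l=1}^wz_l\le1+2\ln(3w+1).
\]
Combining this with \eqref{eq:Afinal} and Lemma~\ref{lem:Alarge},
\[
fm\ \le\ w+13+2\ln(3w+1)+\ln(w+1)\ \le\ w+3\ln(w+1)+16 .
\]
If $w\le fm$, this gives $w\ge fm-3\ln(fm+1)-16$. If $w>fm$, the same bound is immediate.
\end{proof}

\end{document}
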